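# The cost of a single cut: sharp residual bounds for a shrinking projection method in Banach spaces

Claude

*Autonomous unpublished manuscript*

**ABSTRACT:** The shrinking projection method of Plubtieng and Thammathiwat evaluates three operators in each iteration and records the outcome in one half-space. For fixed, nonvanishing parameters and normalized problems, we study the worst-case number of iterations needed to bring the three residuals below $\varepsilon$. In infinite-dimensional $L_p$, $1<p\le 2$, this number has exact order $\varepsilon^{-2p/(p-1)}$. In infinite-dimensional Hilbert space, with constant parameters, the order $\varepsilon^{-4}$ already occurs in finding a common point of a hyperplane and a polytope within a polyhedral domain. In a smooth, 2-uniformly convex space, the number is finite for all $\varepsilon$ exactly when the space is uniformly smooth, and it grows arbitrarily fast in suitable two-dimensional spaces. With one half-space for each operator, $O(\varepsilon^{-2})$ iterations suffice in all these spaces.

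**KEYWORDS:** Shrinking projection method; Relatively nonexpansive mapping; Variational inequality problem; Lower bound; Uniform smoothness.

## 1. Introduction

Throughout, $E$ is a smooth, 2-uniformly convex real Banach space of dimension at least two, and $J$ is its duality mapping. We write
$$\phi(x,y)=\|x\|^2-2\langle x,Jy\rangle+\|y\|^2 .$$
For a nonempty closed convex set $C$, the generalized projection $\Pi_Cx$ minimizes $\phi(\cdot,x)$ over $C$. An operator $A:E\to E^*$ and a bifunction $f:C\times C\to\mathbb R$ determine the solution sets
$$VI(A,C)=\{x\in C:\langle y-x,Ax\rangle\ge0\ \ \forall y\in C\},\qquad EP(f)=\{x\in C:f(x,y)\ge0\ \ \forall y\in C\}.$$
Given also mappings $T_n:C\to C$ with fixed point sets $F(T_n)$, one seeks a point of
$$F=\bigcap_n F(T_n)\cap EP(f)\cap VI(A,C).$$

In 2008, Iiduka and Takahashi [7] studied the iteration $x_{n+1}=\Pi_CJ^{-1}(Jx_n-\lambda_nAx_n)$ for inverse-strongly monotone $A$. In the same year, Takahashi, Takeuchi and Kubota [13] proposed the shrinking projection method, and Takahashi and Zembayashi [14] adapted it to equilibrium problems and relatively nonexpansive mappings. Following related work of Cholamjiak [4], Plubtieng and Thammathiwat [12] considered the scheme with $x_0\in E$, $C_1=C$, $x_1=\Pi_Cx_0$ and

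$$\begin{cases}
z_n=\Pi_CJ^{-1}(Jx_n-\lambda_nAx_n),\\
y_n=J^{-1}(\alpha_nJx_n+(1-\alpha_n)JT_nz_n),\\
u_n\in C,\quad f(u_n,y)+\frac1{r_n}\langle y-u_n,Ju_n-Jy_n\rangle\ge0\quad\forall y\in C,\\
C_{n+1}=\{z\in C_n:\phi(z,u_n)\le\phi(z,x_n)\},\\
x_{n+1}=\Pi_{C_{n+1}}x_0 .
\end{cases}\tag{1}$$

For uniformly smooth $E$, under hypotheses recalled in Section 2, they proved that $x_n\to\Pi_Fx_0$. Their proof shows that the residual
$$R_n=\max\{\|x_n-z_n\|,\ \|z_n-T_nz_n\|,\ \|y_n-u_n\|\}$$
tends to zero. Later, Nakajo [9] weakened the hypotheses on $A$ for a related method, and Uba [15] proved residual convergence for a hybrid scheme with countably many problems. We know of no earlier lower bound for (1).

We ask how far the statement $R_n\to0$ can be strengthened. The natural guess is that $O(\varepsilon^{-2})$ iterations produce a residual below $\varepsilon$, as they do if one drops the cuts and puts $x_{n+1}=u_n$. This guess is false. Two displacements of size $\varepsilon$ can cancel up to order $\varepsilon^2$, and the cut records only what remains. In $L_p$ and related spaces, the correct order is the reciprocal of the modulus of convexity of $E^*$ at a multiple of $\varepsilon^2$.

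Section 2 fixes the setting and gives a lemma that turns a list of cuts into an instance of (1). Section 3 proves the upper and lower bounds. Section 4 treats complementarity problems, convex feasibility problems and a variant with separate cuts.

## 2. Preliminaries

Fix $\mu>0$ with $\phi(x,y)\ge\mu\|x-y\|^2$ for all $x,y\in E$. Such a constant exists by 2-uniform convexity, and in the notation of [12] one may take $\mu=c^2/2$. We use the following standard facts [1]:
$$\phi(u,x)=\phi(u,z)+\phi(z,x)+2\langle u-z,Jz-Jx\rangle,\tag{2}$$
$$z=\Pi_Cx\iff z\in C\ \text{ and }\ \langle y-z,Jz-Jx\rangle\ge0\ \ \forall y\in C.\tag{3}$$
They imply that $\phi(u,\Pi_Cx)+\phi(\Pi_Cx,x)\le\phi(u,x)$ for $u\in C$, and that $\Pi_CJ^{-1}$ is Lipschitz continuous.

A mapping $T:C\to C$ is *relatively nonexpansive* if $F(T)\neq\emptyset$, if $\phi(u,Tx)\le\phi(u,x)$ for $u\in F(T)$ and $x\in C$, and if $x_k\rightharpoonup x$ and $x_k-Tx_k\to0$ imply $x\in F(T)$. A family $\{T_n\}$ satisfies the *NST\*-condition* [10] if all weak cluster points of any bounded sequence $\{s_n\}\subset C$ with $s_n-T_ns_n\to0$ and $s_{n+1}-s_n\to0$ are common fixed points. A constant family of relatively nonexpansive mappings has this property.

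Fix $\alpha>0$. A *problem* is a tuple $(C,f,A,\{T_n\},x_0)$ with $F\ne\emptyset$ that satisfies the hypotheses of [12]:

- $f(x,x)=0$ and $f(x,y)+f(y,x)\le0$. Moreover, $f$ is upper hemicontinuous in its first variable, and convex and lower semicontinuous in its second.
- $\langle x-y,Ax-Ay\rangle\ge\alpha\|Ax-Ay\|^2$ on $E$, and $\|Ay\|\le\|Ay-Au\|$ for $y\in C$ and $u\in VI(A,C)$.
- The $T_n$ are relatively nonexpansive and satisfy the NST\*-condition.

The point $u_n$ in (1) exists and is unique [3, 14]. We fix parameter sequences with
$$0<\beta\le\alpha_n\le1-\beta,\qquad 0<\underline\lambda\le\lambda_n\le\bar\lambda<2\alpha\mu,\qquad \inf_n r_n>0.\tag{4}$$
Any parameters allowed in [12] satisfy (4) from some index on.

A problem is *normalized* if $\|x_0\|\le1$ and $F$ meets the closed unit ball. Define
$$\mathcal N_E(\varepsilon)=\sup\{N\ge 0:\ R_1,\dots,R_N\ge\varepsilon\ \text{for some normalized problem}\}.$$
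The letters $c,K$ denote positive constants that may depend on the spaces and on the fixed parameters, but not on $\varepsilon$ or on the problem.

The modulus of convexity of a space $Z$ is
$$\delta_Z(t)=\inf\{1-\tfrac12\|a+b\|:\ \|a\|=\|b\|=1,\ \|a-b\|\ge t\}.$$
The space $E$ is uniformly smooth if and only if $\delta_{E^*}(t)>0$ for all $t\in(0,2]$.

**Lemma 2.1.** [6] *There is an absolute constant $\Lambda$ such that $\delta_Z(s)/s^2\le\Lambda\,\delta_Z(t)/t^2$ whenever $\dim Z\ge2$ and $0<s\le t\le2$.*

Estimates of the next kind are known [1, 6]. We prove the versions needed here.

**Lemma 2.2.** *Write $\delta=\delta_{E^*}$.*

(i) *If $\|x\|,\|y\|\le B$, then $\phi(x,y)\ge4\Lambda^{-1}B^2\,\delta\big(\|Jx-Jy\|/(2B)\big)$.*

(ii) *If $0<t\le1$ and $\delta(2t)<\eta\le1/4$, there are unit vectors $\xi\in E$ and $h\in E^*$ such that $h(\xi)=0$ and*
$$1\le\|J\xi+sh\|\le1+4\eta\qquad(0\le s\le t).$$
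*Moreover, $h(J^{-1}(bJ\xi+sh))\ge0$ for all $b,s\ge0$.*

*Proof.* (i) Put $\gamma=\|Jx-Jy\|$ and $m=\min\{\|x\|,\|y\|\}$. If $|\|x\|-\|y\||\ge\gamma/2$, then $\phi(x,y)\ge\gamma^2/4$. This suffices, since Lemma 2.1 gives $\delta(s)\le\Lambda s^2/4$.

Otherwise $m>0$, and the unit vectors $a=Jx/\|x\|$ and $b=Jy/\|y\|$ satisfy $\|a-b\|\ge\gamma/(2m)$. Since $1+\langle x/\|x\|,b\rangle\le\|a+b\|$,
$$\phi(x,y)\ge2\|x\|\|y\|\big(1-\langle x/\|x\|,b\rangle\big)\ge4m^2\delta(\gamma/(2m)).$$
Now apply Lemma 2.1.

(ii) Choose unit vectors $a,b\in E^*$ with $\|a-b\|\ge2t$ and $\|a+b\|>2-2\eta$. The norm attains its minimum over the line through $a,b$ at some $a'\in[a,b]$. Since $a+b-a'\in[a,b]$, we have $\|a'\|>1-2\eta$. By minimality, $\xi=J^{-1}(a'/\|a'\|)$ annihilates $a-b$.

Let $h$ be the unit vector pointing from $a'$ to a farthest endpoint of the segment. For $0\le s\le t$ we have $a'+s\|a'\|h\in[a,b]$. Hence $\|J\xi+sh\|\le(1-2\eta)^{-1}\le1+4\eta$. Evaluating at $\xi$ gives the lower bound. The last assertion follows from the monotonicity of $J^{-1}$ and $h(\xi)=0$. □

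For $x\in E$ and $g\in E^*$, put $D(x,g)=\|Jx+g\|^2-\|x\|^2-2\langle x,g\rangle$. This equals $\phi(x,J^{-1}(Jx+g))$, so it is positive when $g\neq0$. Also,
$$\phi(z,x)-\phi(z,J^{-1}(Jx+g))=2\langle z-x,g\rangle-D(x,g).\tag{5}$$
A *run* in $C$ with anchor $x_0$ consists of points $x_1,\dots,x_N$ and nonzero functionals $g_1,\dots,g_N$ such that each $x_n$ is the generalized projection of $x_0$ onto
$$\{z\in C:\ 2\langle z-x_k,g_k\rangle\ge D(x_k,g_k)\ \text{ for }1\le k<n\}.$$
The points $x_1,\dots,x_N$ of a run are distinct, because $x_k$ violates the $k$-th inequality. In the next lemma and in the lower bounds of Section 3, we write
$$M=1/\beta,\qquad \gamma=9\bar\lambda\varepsilon^2/\alpha.$$

**Lemma 2.3.** *Let $Y$ be a closed subspace of $E$, with $J$ and $D$ computed in $Y$, and let $0<\varepsilon\le\alpha/(2\bar\lambda)$. Take a run of length $N$ in $C\subset Y$ with anchor $x_0\in Y$. Suppose that $u\in C$, $\psi\in Y^*$ and $\kappa>0$ satisfy $\|x_0\|,\|u\|\le B$ and $\|\psi\|\le1$, and that for $1\le n\le N$:*

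(a) *$\varepsilon\le\langle u-x_n,\psi\rangle\le2\varepsilon$;*

(b) *for $0\le t\le1$, the point $J^{-1}(Jx_n+t\psi)$ lies in $C$, at distance at least $\kappa t$ from $x_n$;*

(c) *for $1\le t\le M$, the point $J^{-1}(Jx_n+tg_n)$ lies in $C$, and $2t\langle u-x_n,g_n\rangle-D(x_n,tg_n)\ge\gamma$.*

*Then there is a normalized problem in $E$, with domain $B^{-1}C$, whose first $N$ residuals are at least $\kappa\underline\lambda\varepsilon/(2\alpha B)$. In this problem $f=0$, the operator $A$ is affine of rank one, and all $T_n$ equal one continuous mapping.*

*Proof.* We first work in $Y$. For $\sigma\in[1/(2\alpha),1/\alpha]$, the operator $Ax=\sigma\langle x-u,\psi\rangle\psi$ is $\alpha$-inverse-strongly monotone and vanishes at $u$. If $u'\in VI(A,C)$, then
$$0\le\langle u-u',Au'\rangle=-\sigma\langle u-u',\psi\rangle^2,$$
so $Au'=0$. Thus the hypotheses on $A$ hold.

Put $t_n=\sigma\lambda_n\langle u-x_n,\psi\rangle$ and
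$$z_n=J^{-1}(Jx_n+t_n\psi),\qquad v_n=J^{-1}\big(Jx_n+g_n/(1-\alpha_n)\big).$$
By (a), $\underline\lambda\varepsilon/(2\alpha)\le t_n\le2\bar\lambda\varepsilon/\alpha\le1$. Hence $z_n,v_n\in C$ and $\|x_n-z_n\|\ge\kappa\underline\lambda\varepsilon/(2\alpha)$. The functionals $Jz_n$ are affine in $\sigma$ and distinct at $\sigma=0$, so we can choose $\sigma$ to make the $z_n$ distinct. By (5),
$$\phi(u,x_n)-\phi(u,z_n)\le4t_n\varepsilon<\gamma\le\phi(u,x_n)-\phi(u,v_n).$$

Consequently there are disjoint closed balls $U_n$, centered at $z_n$, on which $\phi(u,\cdot)>\phi(u,v_n)$. Choose continuous functions $\chi_n:Y\to[0,1]$ that vanish off $U_n$ and satisfy $\chi_n(z_n)=1$. Define
$$Tx=\Pi_CJ^{-1}\Big(Ju+\sum_{n=1}^N\chi_n(x)(Jv_n-Ju)\Big).$$
Then $Tu=u$ and $Tz_n=v_n$. For $x\ne u$, convexity of the squared dual norm gives
$$\phi(u,Tx)\le\sum_n\chi_n(x)\phi(u,v_n)<\phi(u,x).$$
So $F(T)=\{u\}$. The mapping $T$ is continuous and has relatively compact range. If $s_k\rightharpoonup s$ and $s_k-Ts_k\to0$, a subsequence therefore converges strongly, and $Ts=s$. Thus $T$ is relatively nonexpansive.

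Take $f=0$ and $T_n=T$. From the point $x_n$, scheme (1) produces $z_n$ and then $u_n=y_n=J^{-1}(Jx_n+g_n)$. By (5) and induction, it follows the given run.

Finally, extend $\psi$ to $E$ with the same norm. The point $\Pi_CJ^{-1}x^*$ minimizes $\|z\|^2-2\langle z,x^*\rangle$ over $C$, so it depends only on $x^*|_Y$. The duality mapping of $Y$ is obtained from that of $E$ by restriction. Hence $x_n$, $z_n$ and $u_n=\Pi_Cy_n$ are unchanged when the scheme is run in $E$. Replacing $C,x_0,A,T$ by $C/B$, $x_0/B$, $A(B\,\cdot)/B$, $T(B\,\cdot)/B$ divides all iterates by $B$ and normalizes the problem. □

## 3. Main results

We begin with the upper bound.

**Theorem 3.1.** *Under (4), every normalized problem satisfies*
$$\sum_{n\ge1}\delta_{E^*}(cR_n^2)\le K.$$
*In particular, if $E$ is uniformly smooth, then $\mathcal N_E(\varepsilon)\le K/\delta_{E^*}(c\varepsilon^2)$ for all small $\varepsilon$.*

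*Proof.* Put $v_n=T_nz_n$ and $\mu'=\mu-\bar\lambda/(2\alpha)>0$.

***Step 1.*** *For every $u\in F$,*
$$\phi(u,x_n)-\phi(u,u_n)\ge\beta\mu'R_n^2/3.\tag{6}$$

Since $u\in VI(A,C)$,
$$\langle u-z_n,Ax_n\rangle\le-\alpha\|Ax_n-Au\|^2+\|x_n-z_n\|\|Ax_n-Au\|\le\frac{\|x_n-z_n\|^2}{4\alpha}.$$
Together with (2) and (3), this gives (compare [9])
$$\phi(u,v_n)\le\phi(u,z_n)\le\phi(u,x_n)-\mu'\|x_n-z_n\|^2.\tag{7}$$
Next, (2) yields the identity
$$\phi(u,y_n)=\alpha_n[\phi(u,x_n)-\phi(y_n,x_n)]+(1-\alpha_n)[\phi(u,v_n)-\phi(y_n,v_n)],\tag{8}$$
which is valid for all $u\in E$. Finally, $\langle u-u_n,Ju_n-Jy_n\rangle\ge r_nf(u,u_n)\ge0$, so
$$\phi(u,u_n)\le\phi(u,y_n)-\phi(u_n,y_n).\tag{9}$$
The left side of (6) is therefore at least
$$\beta\mu'\big(\|x_n-z_n\|^2+\|x_n-y_n\|^2+\|y_n-v_n\|^2+\|y_n-u_n\|^2\big).$$
This proves (6). It also shows that $F\subset C_n$ for all $n$, so the scheme is well defined.

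***Step 2.*** *Summation.*

Choose $u\in F$ with $\|u\|\le1$. Then $\phi(x_n,x_0)\le\phi(u,x_0)\le4$, so $\|x_n\|\le3$. Also $\phi(u,u_n)\le\phi(u,x_n)\le16$, so $\|u_n\|\le5$. Since $x_{n+1}\in C_n$,
$$\sum_n\phi(x_{n+1},x_n)\le\sum_n\big[\phi(x_{n+1},x_0)-\phi(x_n,x_0)\big]\le4.\tag{10}$$
By (5) and (6), $\beta\mu'R_n^2/3\le8\|Ju_n-Jx_n\|$. Thus one of $\|Jx_{n+1}-Jx_n\|$ and $\|Jx_{n+1}-Ju_n\|$ is at least $\beta\mu'R_n^2/48$. Because $\phi(x_{n+1},u_n)\le\phi(x_{n+1},x_n)$, Lemma 2.2(i) gives in either case
$$\phi(x_{n+1},x_n)\ge100\Lambda^{-1}\delta_{E^*}(\beta\mu'R_n^2/480).$$
Sum over $n$ and use (10). □

The lower bound uses a new coordinate in each iteration, as in the classical examples of Nemirovsky and Yudin [11]. The additional difficulty is that (1) retains all its cuts, and their combined effect pushes the iterate towards the solution. We arrange for occasional deep cuts to take over from many shallow ones. The intervals that organize this are a base-$m$ version of Fenwick's [5].

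**Theorem 3.2.** *Assume (4). Suppose that $E$ contains an isometric copy of $X\oplus_p\ell_p$, where $1<p\le2$, $\dim X\ge2$, and $\delta_{X^*}(t)\ge c_0t^s$ on $(0,2]$ for some $c_0,s>0$. Then, for all small $\varepsilon$,*
$$\mathcal N_E(\varepsilon)\ge\frac{c}{\delta_{X^*}(K\varepsilon^2)}.$$
*This holds even for problems in which $C$ is a cone, $f=0$, $A$ is affine of rank one, and all $T_n$ equal one continuous mapping.*

*Proof.* Let $q=p/(p-1)\ge2$ and $Y=X\oplus_p\ell_p$. Index the unit vectors of $\ell_p$ as $e_{-1},e_0,e_1,\dots$. For $x=x_X+\sum x(k)e_k$, the duality mapping of $Y$ is
$$Jx=\|x\|^{2-p}\Big(\|x_X\|^{p-2}J_Xx_X+\sum_k|x(k)|^{p-1}\operatorname{sgn}(x(k))\,e_k^*\Big).\tag{11}$$
Its inverse has the same form, with $q$ and $J_X^{-1}$ in place of $p$ and $J_X$.

Fix an integer $L>s$. Apply Lemma 2.2(ii) in $X$, with $t=M\gamma$ and $\eta=2\delta_{X^*}(2M\gamma)$, to obtain $\xi$ and $h$. Put
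$$\omega=Lq2^{q+1}\eta,\qquad m=\lfloor\omega^{-1/L}/6\rfloor,\qquad N=m^L-1.$$
Then
$$0\le\zeta(t):=\|J_X\xi+th\|^q-1\le\omega/L\qquad(0\le t\le M\gamma).\tag{12}$$
As $\varepsilon\to0$, we have $\omega\to0$ and $m=O(\gamma^{-s/L})$. For small $\varepsilon$, therefore,
$$m\ge2,\qquad 5L^2m\gamma\le1,\qquad N\ge c/\delta_{X^*}(2M\gamma).\tag{13}$$

***Step 1.*** *Intervals and weights.*

For $1\le k\le N$, let $m^{j(k)}$ be the largest power of $m$ dividing $k$. Set
$$I_k=\{k-m^{j(k)}+1,\dots,k\},\qquad w_k=\omega(6m)^{j(k)}.$$
Each integer lies in at most $L$ of these intervals, since it lies in at most one of each length. Every $l\in I_k\setminus\{k\}$ has $j(l)<j(k)$, and at most $m^{j(k)-i}$ of these $l$ have $j(l)=i$. Summing geometric series gives
$$\sum_{l\in I_k\setminus\{k\}}w_l\le w_k/5,\qquad \sum_{k=1}^Nw_k\le\omega(6m)^L\le1.\tag{14}$$

Define $P_0=\emptyset$ and $P_n=\{n\}\cup P_{n-m^{j(n)}}$. The intervals $I_k$ with $k\in P_n$ partition $\{1,\dots,n\}$. The size of $P_n$ is the sum of the base-$m$ digits of $n$, so $|P_n|\le Lm$.

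***Step 2.*** *Points and cuts.*

Put $o=\xi+e_{-1}+e_0$, $o^*=J_X\xi+e_{-1}^*+e_0^*$ and $\pi_k=w_k^{-1/p}e_k^*$. Define
$$C=\{z\in Y:\ h(z)\ge0,\ \pi_k(z)\ge0\ (1\le k\le N)\},\qquad Jx_0=o^*-h-\sum_{k=1}^Nw_k\pi_k.$$
For $1\le n\le N$, let
$$x_n=\tau_no+\sum_{k\in P_{n-1}}w_k^{1/p}e_k,$$
where $\tau_n\in(0,1]$ is chosen by the intermediate value theorem so that $\|x_n\|^{2-p}\tau_n^{p-1}=1$. By (11) and (14),
$$Jx_n=o^*+\nu_n\sum_{k\in P_{n-1}}w_k\pi_k,\qquad 1\le\|x_n\|\le4,\qquad \nu_n:=\|x_n\|^{2-p}\le4.\tag{15}$$

Let $H_n=w_n\sum_{l:\,n\in I_l}\pi_l$. It involves only coordinates $l\ge n$, where $x_n$ vanishes, and
$$\|H_n\|^q=w_n^q\sum_{l:\,n\in I_l}w_l^{1-q}\le Lw_n.$$
For $\theta,t\ge0$ we therefore have
$$D(x_n,\theta H_n+th)=G_n\big(\theta^q\|H_n\|^q+\zeta(t)\big),\qquad G_n(r):=(\|x_n\|^q+r)^{2/q}-\|x_n\|^2.\tag{16}$$
On $[0,\infty)$ the function $G_n$ is increasing, concave and 1-Lipschitz, and $G_n(0)=0$.

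Take $t=\gamma$ in (16). At $\theta=1/L$ the value is at most $2\theta w_n$, by (12), and it grows quadratically as $\theta\to\infty$. So there is $\theta_n\ge1/L$ such that
$$g_n:=\theta_nH_n+\gamma h\quad\text{satisfies}\quad D(x_n,g_n)=2\theta_nw_n.$$
Since $\langle x_n,g_n\rangle=0$, the $n$-th cut is $\langle z,g_n\rangle\ge\theta_nw_n$.

***Step 3.*** *These data form a run.*

If $1\le k<n$, exactly one $l\in P_{n-1}$ has $k\in I_l$. Hence $\langle x_n,g_k\rangle=\theta_kw_k$, so $x_n\in C$ satisfies every earlier cut with equality.

The coefficient of $\pi_l$ in $\sum_{k\in P_{n-1}}H_k$ is $\sum_{k\in P_{n-1}\cap I_l}w_k$. It equals $w_l$ if $l\in P_{n-1}$, and otherwise it is at most $w_l/5$ by (14). Using (15) and $1+\nu_n\le5$, we obtain
$$Jx_n-Jx_0=(1+\nu_n)\sum_{k\in P_{n-1}}\theta_k^{-1}g_k+\sum_{l\notin P_{n-1}}\rho_l\pi_l+\rho h,$$
where $\rho_l\ge0$ and, by (13), $\rho\ge1-5L^2m\gamma\ge0$. If $z\in C$ satisfies the earlier cuts, every term on the right is nonnegative at $z-x_n$. By (3), $x_n$ is the required projection.

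***Step 4.*** *Lemma 2.3 applies.*

Take
$$u=J_X^{-1}h+2\varepsilon e_0+2M^q\sum_{k=1}^Nw_k^{1/p}e_k\in C,\qquad \psi=\tfrac12(e_0^*-e_{-1}^*).$$
For $\varepsilon\le1$, both $\|x_0\|$ and $\|u\|$ are at most $3+2M^q$. Condition (a) holds because $\langle u-x_n,\psi\rangle=\varepsilon$. The points in (b) and (c) lie in $C$, by the formula for $J^{-1}$ and the last assertion of Lemma 2.2.

For $0\le t\le1$, the point $z=J^{-1}(Jx_n+t\psi)$ has norm at most $5$, and
$$\|z-x_n\|\ge\langle z,\psi\rangle=\tfrac12\|z\|^{2-q}\big[(1+\tfrac t2)^{q-1}-(1-\tfrac t2)^{q-1}\big]\ge\tfrac12\,5^{2-q}t.$$
This proves (b).

For $1\le t\le M$, relations (12) and (16) and the properties of $G_n$ give
$$D(x_n,tg_n)\le t^qD(x_n,g_n)+\omega/L\le3M^q\theta_nw_n.$$
On the other hand, $\langle u-x_n,g_n\rangle\ge\gamma+2M^q\theta_nw_n$. This proves (c). The theorem follows from Lemma 2.3 and (13), after rescaling $\varepsilon$ by a constant. □

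**Corollary 3.3.** *Assume (4), and let $1<p\le2$.*

(i) *If $E$ contains $E\oplus_p\ell_p$ isometrically and $\delta_{E^*}(t)\ge c_0t^s$ for some $c_0,s>0$, then for small $\varepsilon$,*
$$\frac{c}{\delta_{E^*}(K\varepsilon^2)}\le\mathcal N_E(\varepsilon)\le\frac{K}{\delta_{E^*}(c\varepsilon^2)}.$$

(ii) *If $E$ is an infinite-dimensional $L_p$-space or the Schatten class $S_p$ on $\ell_2$, then for small $\varepsilon$,*
$$c\,\varepsilon^{-2p/(p-1)}\le\mathcal N_E(\varepsilon)\le K\varepsilon^{-2p/(p-1)}.$$

*Proof.* For (i), combine the two theorems with $X=E$. The spaces in (ii) are 2-uniformly convex, and their duals have modulus of convexity of order $t^{p/(p-1)}$ [2]. They contain $\ell_p=\ell_p\oplus_p\ell_p$ isometrically, so we may take $X=\ell_p$. □

The next bound is weaker, but it needs no assumption on subspaces.

**Theorem 3.4.** *Assume (4). For all small $\varepsilon$,*
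$$\mathcal N_E(\varepsilon)\ge c\,\varepsilon^{-2}\log\frac{c\,\varepsilon^8}{\delta_{E^*}(K\varepsilon^2)},$$
*where the right side is $+\infty$ if the denominator vanishes.*

*Proof.* Suppose that $\delta_{E^*}(2M\gamma)<\eta\le\gamma^4/48$. If there is no such $\eta$, the bound obtained below is trivial. Take $\xi,h$ from Lemma 2.2(ii) with $t=M\gamma$. By homogeneity,
$$\|sJ\xi+th\|^2\le s^2+48\eta\qquad(1\le s\le2,\ 0\le t\le M\gamma).\tag{17}$$
Let $N\ge1$ be the largest integer with $48\eta\le\gamma^4(1+\gamma)^{2-2N}$. Then
$$N\ge\frac1{2\gamma}\log\frac{\gamma^4}{48\eta}.\tag{18}$$

***Step 1.*** *A run along the ray through $\xi$.*

Put $b_n=\gamma^2(1+\gamma)^{n-N}$, so that $48\eta\le b_n^2$ for $n\geq1$. Define
$$C=\{z:h(z)\ge0\},\qquad Jx_0=J\xi-2h,\qquad g_n=b_nJ\xi+\gamma h,\qquad x_n=s_n\xi,$$
where $s_1=1$ and $s_{n+1}=s_n+D(x_n,g_n)/(2b_n)$. For small $\varepsilon$, induction with (17) gives, for $n\le N$ and $1\le t\le M$,
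$$D(x_n,tg_n)\le t^2b_n^2+48\eta\le2t^2b_n^2,\qquad 0<s_{n+1}-1\le\sum_{k\le n}b_k\le\frac{2b_n}\gamma\le2\gamma.$$
The point $s\xi$ satisfies the $k$-th cut exactly when $s\ge s_{k+1}$. Moreover, $Jx_1-Jx_0=2h$ and
$$Jx_{n+1}-Jx_0=\rho g_n+(2-\rho\gamma)h,\qquad \rho=\frac{s_{n+1}-1}{b_n}\in[0,2/\gamma].$$
By (3), we have a run.

***Step 2.*** *Lemma 2.3 applies.*

Take
$$\psi=J\xi,\qquad u=(1+2\varepsilon)\xi+J^{-1}h-\langle J^{-1}h,J\xi\rangle\xi.$$
Then $h(u)=1$, and $\|x_0\|,\|u\|\le5$ for $\varepsilon\le1$. Since $\langle u-x_n,\psi\rangle=2\varepsilon-(s_n-1)$, condition (a) holds once $2\gamma\le\varepsilon$. Condition (b) holds with $\kappa=1$. The points in (c) lie in $C$ by Lemma 2.2, and for small $\varepsilon$,
$$2t\langle u-x_n,g_n\rangle-D(x_n,tg_n)\ge2\gamma-2M^2\gamma^4\ge\gamma.$$
Apply Lemma 2.3, let $\eta\downarrow\delta_{E^*}(2M\gamma)$ in (18), and rescale $\varepsilon$. □

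**Corollary 3.5.**

(i) *Under (4), $\mathcal N_E(\varepsilon)$ is finite for every $\varepsilon>0$ if and only if $E$ is uniformly smooth.*

(ii) *For every nonincreasing $\Phi:(0,1]\to(0,\infty)$, there is a two-dimensional, 2-uniformly convex and uniformly smooth space $E$ such that, for any parameters satisfying (4), $\mathcal N_E(\varepsilon)\ge\Phi(\varepsilon)$ for all small $\varepsilon$.*

*Proof.* Part (i) combines Theorems 3.1 and 3.4.

For (ii), integrate $t^9e^{-\Phi(t)}$ three times from $0$, normalize the result to equal $1$ at $t=1$, and extend it evenly. This gives a strictly convex $C^2$ function $\Psi$ on $[-1,1]$ with $\Psi(t)\le t^9e^{-\Phi(t)}$ for small $t>0$. Let $E^*$ be the plane with unit ball
$$\{(s,t):\ |t|\le1,\ s^2+\Psi(t)\le1\}.$$
This ball is strictly convex, so $E$ is uniformly smooth. Its boundary is $C^2$, so the squared norm of $E^*$ has a bounded Hessian off the origin. Thus $E^*$ is 2-uniformly smooth and $E$ is 2-uniformly convex.

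The points $(\sqrt{1-\Psi(t)},\pm t)$ show that $\delta_{E^*}(2t)\le\Psi(t)$. Hence $\delta_{E^*}(K\varepsilon^2)\le\varepsilon^9e^{-\Phi(\varepsilon)}$ for small $\varepsilon$, and Theorem 3.4 applies. □

**Remark 3.6.** These are worst-case bounds for scheme (1), and the examples depend on $\varepsilon$. We do not know whether, for $p<2$, the order in Corollary 3.3(ii) is attained when $T$ is a generalized projection. Theorem 4.2 settles this for $p=2$ and constant parameters.

## 4. Applications

### 4.1. Complementarity problems

When $C$ is a cone, $VI(A,C)$ consists of the points $x\in C$ such that $Ax$ is nonnegative on $C$ and $\langle x,Ax\rangle=0$. This is the setting of [12, Theorem 4.1].

**Theorem 4.1.** *Under (4), in an infinite-dimensional $L_p$-space with $1<p\le2$, the worst-case number of iterations of (1) over normalized problems whose domain is a cone has exact order $\varepsilon^{-2p/(p-1)}$.*

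*Proof.* The domain in Theorem 3.2 is a cone, so the proof of Corollary 3.3(ii) applies. □

### 4.2. Convex feasibility problems

In Hilbert space, the lower bound holds with metric projections, as in [12, Theorem 4.3]. We write $P_S$ for the metric projection onto $S$.

**Theorem 4.2.** *Let $E$ be an infinite-dimensional Hilbert space, and assume (4) with $\alpha_n$ and $\lambda_n=\lambda$ constant. For all small $\varepsilon$, there are a polyhedron $C$, a polytope $\Omega\subset C$, a hyperplane $S$ and a point $x_0$ such that*
$$f=0,\qquad A=\alpha^{-1}(I-P_S),\qquad T_n=P_\Omega$$
*form a normalized problem with $F=S\cap\Omega$, and*
$$\operatorname{dist}(x_n,S)\ge\varepsilon,\qquad R_n\ge\lambda\varepsilon/\alpha\qquad(1\le n\le c\,\varepsilon^{-4}).$$

*Proof.* In this proof, put
$$M=\frac1{1-\alpha_1},\quad\theta=\frac1{10\sqrt M},\quad\kappa=3\varepsilon,\quad\sigma=\frac{\lambda\kappa^2}{\alpha M},\quad m=\lfloor\theta^2/\sigma\rfloor,\quad N=m^2.$$
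For small $\varepsilon$ we have $\kappa<1$, $m\ge4$ and $N\ge c\varepsilon^{-4}$. Choose orthonormal vectors $d,d',e_0,\dots,e_N$. Set $e_{-1}=0$, and write $z(k)=\langle z,e_k\rangle$.

***Step 1.*** *The data.*

Starting from $t_0=0$, define for $0\le i<m$
$$\sigma_i=\sigma(1-t_i),\qquad c_i=\tfrac12\sigma_i(1+5\theta^2),\qquad t_{i+1}=t_i+\tfrac12\sigma_i\big(1+\tfrac5{16}\theta^2\big)-\tfrac38c_i.$$
Since $\theta^2\le1/100$, induction gives $c_i/2\le t_{i+1}-t_i\le\sigma$ and $0\le t_i\le m\sigma\le1/100$.

Block $i$ consists of the indices $im<n\le(i+1)m$. For $n$ in block $i$, put $a_n=c_i/(2\theta)$, and put $a_0=a_1$. These numbers are nonincreasing and satisfy
$$\frac\sigma{5\theta}\le a_n\le\frac\sigma{3\theta}.\tag{19}$$
For $0\le n\le N$, let $h_n=\theta_n(2e_n-e_{n-1})$, where $\theta_n=\theta/4$ if $m\mid n$ and $\theta_n=\theta$ otherwise. For $n$ in block $i$, define
$$x_n=t_id+\sum_{k=im}^{n-1}a_ke_k,\qquad g_n=\sigma_i(d+h_n).$$
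Finally, put $Q_k(z)=\langle z-x_{k+1},d+h_k\rangle$ for $0\le k<N$, and
$$x_0=-d,\qquad C=\{z:\ Q_0(z)\ge0,\ \ 0\le z(k)\le a_k\ (0\le k\le N)\}.$$

For $1\le k<N$ in block $i$, the number $\langle x_{k+1}-x_k,d+h_k\rangle$ equals $c_i$ if $m\nmid k$, and $t_{i+1}-t_i+3c_i/8$ if $m\mid k$. In both cases it equals $\sigma_i\|d+h_k\|^2/2$. As $D(x,g)=\|g\|^2$, the $k$-th cut is $Q_k\ge0$.

If $n\ne k$ and both lie in $\{1,\dots,N\}$, then $x_n(k)=a_k$ or $x_n(k-1)=0$. Hence
$$\langle x_n-x_k,h_k\rangle=\theta_k\big(2x_n(k)+a_{k-1}-x_n(k-1)\big)\ge\theta_ka_k.\tag{20}$$

***Step 2.*** *These data form a run.*

Let $n$ lie in block $i$, and let $0\le k<n$. There are three cases.

- If $k\ge im$, then $Q_k(x_n)=0$.
- If $m\nmid k$ and $k$ lies in a block $j<i$, then (20) gives $\langle x_n-x_k,d+h_k\rangle\ge c_j/2+\theta a_k=c_j$. So $Q_k(x_n)\ge0$.
- If $k=jm$ with $j<i$, then $Q_k(x_n)=t_i-t_j-\theta a_k/2\ge c_j/2-\sigma/6>0$.

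Thus $x_n\in C$, and $x_n$ satisfies all earlier cuts.

Put $\rho=\sigma/(3\theta^2)\le1/(3m)$ and $\rho'=1+t_i-(n-1-im)\rho$. Then $\rho'\ge2/3\ge4\rho$. Consider
$$r=x_n-x_0-\rho'(d+h_{im})-\rho\sum_{im<k<n}(d+h_k).$$
By (19), $a_k\le\theta\rho$. Therefore
$$r(k)\le a_k-\theta\rho\le0\quad(im<k<n),\qquad r(im)\le a_{im}-\tfrac12\theta\rho'+\theta\rho\le0.$$
In these coordinates $x_n$ is at its upper bound. The only other nonzero component of $r$ is $r(im-1)>0$, when $i\ge1$, and there $x_n$ is at its lower bound. Thus $\langle z-x_n,r\rangle\ge0$ for $z\in C$. It follows that $\langle z-x_n,x_n-x_0\rangle\ge0$ whenever $z\in C$ satisfies the earlier cuts. By (3), we have a run.

***Step 3.*** *Two metric projections generate the run.*

Put $v_n=x_n+Mg_n$ and $u=v_1+(1-M\sigma)d$. These points lie in $C$, because $2M\sigma\theta\le\sigma/(5\theta)$, $\langle d+h_n,d+h_0\rangle>0$ and $M\sigma\le1$. Define
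$$\psi=\kappa d+\sqrt{1-\kappa^2}\,d',\qquad S=\{z:\langle z,\psi\rangle=\kappa\},\qquad \Omega=\operatorname{conv}\{u,v_1,\dots,v_N\}.$$
Then $u\in S\cap\Omega$ and $\|u\|\le2$. As in Lemma 2.3, the hypotheses on $A$ hold and $VI(A,C)=S\cap C$. So $F=S\cap\Omega$.

For $n$ in block $i$, the point
$$x_n-\lambda Ax_n=x_n+\frac\lambda\alpha\kappa(1-t_i)\psi$$
lies in $C$, and therefore equals $z_n$. The vector $v_n-z_n$ is $M\sigma_ih_n$ plus a multiple of $d'$, and $\Omega$ is orthogonal to $d'$. For $l\ne n$, relations (19) and (20) give
$$\langle v_l-v_n,h_n\rangle\ge\theta_na_n-10M\sigma\theta\theta_n\ge\frac{\theta_n\sigma}\theta\Big(\frac15-\frac1{10}\Big)>0.$$
Also $\langle u-v_n,h_n\rangle=\langle v_1-v_n,h_n\rangle\ge0$. Hence $P_\Omega z_n=v_n$, and $u_n=y_n=x_n+g_n$.

The scheme therefore follows the run. For $n\le N$,
$$\operatorname{dist}(x_n,S)=\kappa(1-t_i)\ge2\varepsilon,\qquad \|x_n-z_n\|=\frac\lambda\alpha\operatorname{dist}(x_n,S).$$
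Scaling the problem by $1/2$ finishes the proof. □

### 4.3. Separate cuts

The loss disappears if each operator contributes its own half-space, which requires no additional operator evaluations. The telescoping argument below is familiar from level methods [8].

**Theorem 4.3.** *Assume (4), and replace the set $C_{n+1}$ in (1) by*
$$\{z\in C_n:\ \phi(z,T_nz_n)\le\phi(z,z_n)\le\phi(z,x_n),\ \ \phi(z,u_n)\le\phi(z,y_n)\}.$$
*Then every normalized problem satisfies $\sum_nR_n^2\le16/\mu$. In particular, at most $16/(\mu\varepsilon^2)$ iterations have $R_n\ge\varepsilon$.*

*Proof.* By (7) and (9), the sets $C_n$ contain $F$, so (10) remains valid. The new cuts and (8) show that $\phi(x_{n+1},y)\le\phi(x_{n+1},x_n)$ for each $y\in\{x_n,z_n,T_nz_n,y_n,u_n\}$. Hence $R_n^2\le4\phi(x_{n+1},x_n)/\mu$, and (10) gives the result. □

Under the hypotheses of [12, Theorem 3.1], this variant still converges strongly to $\Pi_Fx_0$. The proof there uses only three properties of the sets $C_n$: they are closed, convex and decreasing, they contain $F$, and $\phi(x_{n+1},u_n)\le\phi(x_{n+1},x_n)$. All three are preserved.
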